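# The memory cost of recursive copula estimation in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much memory is needed to estimate the value of a $d$-dimensional copula at the centre of the cube from a stream of $n$ i.i.d. observations. Suppose that each margin is either $N(0,1)$ or $N(1,1)$, and that $S$ bits are kept between observations. For $n\ge d^2$ and $S$ between a large multiple of $\log n$ and $d$, the minimax error is $n^{-\Theta(S/d)}$, up to constant factors. With $S=d^\alpha$, $1/2<\alpha<1$, a small fixed error takes $\exp\{\Theta(d^{1-\alpha})\}$ observations, against a bounded number if the margins are known. Lower bounds of the same form hold for any fixed number of passes, for testing between two known copulas under unknown shifts, and for the multivariate Kendall's tau.

*Keywords:* Copula, Memory constraints, Minimax lower bound, Nuisance parameters, Recursive methods

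## 1. Introduction

Let $\mathbf X=(X_1,\dots,X_d)^\top$, $d\ge2$, have distribution function $F$, continuous margins $F_1,\dots,F_d$ and copula $C$. If $q^{\mathbf u}$ is the vector of marginal quantiles of levels $u_1,\dots,u_d$, then $C(\mathbf u)=\mathbf P(\mathbf X\le q^{\mathbf u})$, with vector inequalities read coordinate by coordinate. A value of the copula is thus one probability, defined through $d$ nuisance parameters.

Camirand Lemyre and Decrouez (2021) estimate it from independent copies $\mathbf X_1,\dots,\mathbf X_n$ of $\mathbf X$ without storing the sample. They follow each quantile by a Robbins–Monro recursion, record how often a new observation falls below the current thresholds, and prove a central limit theorem at rate $n^{-1/2}$. Their state has $2d+1$ entries, of which $2d$ serve only to locate the quantiles. With known margins, one counter would give that rate in every dimension. We ask how much of this state can be dispensed with, for instance by hashing the thresholds or by visiting a few coordinates at a time.

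We show that the price is high even if each margin is one of two known normal laws. Every recursion with $S\ge\log_2n$ bits has worst-case error at least $c\,n^{-KS/d}$ at the centre of the cube, for universal constants $c$ and $K$. When $d$ is much larger than $\log n$, any fixed polynomial rate therefore requires memory proportional to $d$. For $n\ge d^2$ and $K\log n\le S\le d$, a recursion that follows a random subset of the quantiles attains this bound, up to the values of the constants.

Streaming summaries of bivariate dependence were proposed by Xiao (2017) and Gregory (2018). We know of no earlier lower bound relating memory and dimension for a single value of a copula. The closest statistical result is that of Dagan and Shamir (2018) on detecting weak correlations, where the loss in sample size is polynomial in $d$. Memory bounds are also known for nonparametric regression (Quan and Lin, 2022) and for mean vectors (Wu et al., 2026). An exponential loss was proved by Raz (2016) for learning parities. In our problem the loss is exponential although the target is a scalar, and it is caused by nuisance parameters that are each easy to learn. Our upper bound adapts an estimator of Polyanskiy et al. (2017) for the lossy population recovery problem of Dvir et al. (2012). Their lower bound assumes that coordinates are erased at random, whereas ours allows arbitrary computation on each complete observation.

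## 2. Definition of the recursive estimators

Throughout, $\mathbf u=(1/2,\dots,1/2)^\top$. The letters $c$ and $K$ denote positive universal constants, whose values may change between statements.

A recursive estimator with $S$ bits has states $M_i\in\{0,1\}^S$, with $M_0$ fixed, and takes the form
$$M_i=\mathcal U_i(M_{i-1},\mathbf X_i,\Omega),\qquad T_n=\mathcal V(M_n,\Omega)\in[0,1].\tag{2.1}$$
The maps $\mathcal U_i$ and $\mathcal V$ are arbitrary measurable functions, which may depend on $n$ and $d$. The seed $\Omega$ is independent of the data. Neither $\Omega$ nor the index $i$ counts towards the memory. A *$(k,S)$-estimator* is defined likewise, but reads $\mathbf X_1,\dots,\mathbf X_n$ in this order $k$ times. Any finite-precision implementation of the recursion of Camirand Lemyre and Decrouez (2021) has the form (2.1).

For the upper bound, fix $p\in(0,1/2]$ and $\eta\in(0,1/5)$. Let $N$ be a Poisson variable with mean $2\log(1/\eta)$, and put
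$$g(v)=(1-1/p)^v\,\mathbf P(N\ge v),\qquad v=0,1,\dots$$
These are the smoothed weights of Polyanskiy et al. (2017), who build on Orlitsky et al. (2016). Cut the stream into blocks, each made of $d$ sub-blocks and one last observation $\mathbf X$. For each block, the seed provides a set $\mathcal J\subset\{1,\dots,d\}$ containing each index independently with probability $p$. For $j\in\mathcal J$, the $j$th sub-block is used to compute an estimate $\hat q_j$ of the median of $F_j$. The score of the block is
$$g\Big(\sum_{j\in\mathcal J}\mathbf 1(X_j>\hat q_j)\Big).\tag{2.2}$$
The thresholds are then forgotten, and the estimator is the average score. Appendix B specifies $\hat q_j$ and the rounding.

## 3. Minimax rates

We work with two classes of distributions.

$(\mathcal G)$ For every $j$, $X_j\sim N(\theta_j,1)$ with $\theta_j\in\{0,1\}$. The function $F$ is infinitely differentiable and has a positive density.

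$(\mathcal M)$ For every $j$, $F_j$ has a density bounded by one, and $F_j(0)\le1/2\le F_j(1)$. The copula is arbitrary.

We have $\mathcal G\subset\mathcal M$, and every law in $\mathcal G$ satisfies Condition $(\mathcal D)$ of Camirand Lemyre and Decrouez (2021). In $\mathcal G$ the margins present almost no statistical difficulty, since $O\{\log(dn)\}$ observations identify all of them with probability $1-1/n$.

**Theorem 1.** *Let $d,n\ge2$, $k\ge1$ and $S\ge\log_2n$. Every $(k,S)$-estimator satisfies*
$$\sup_{F\in\mathcal G}\mathbf E|T_n-C(\mathbf u)|\ \ge\ c\,n^{-K25^kS/d}.$$

When $d$ exceeds a large multiple of $25^kS$, the proof gives the same bound for the worst-case bias. Averaging independent runs therefore does not help.

In the next two statements, $w=1$ for the class $\mathcal G$, and $w=\lceil\log_2(15d/\varepsilon)\rceil$ for the class $\mathcal M$.

**Theorem 2.** *Let $0<p\le1/2$ and $0<\varepsilon<1$. On either class, a one-pass estimator based on (2.2) achieves $\sup_F\mathbf E|T_n-C(\mathbf u)|\le\varepsilon$ with*
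$$S\le w\{2pd+Kp^{-1}\log(5/\varepsilon)\}+K\log d,\qquad n\le K(d/\varepsilon)^4(5/\varepsilon)^{4/p-6}.$$
*On $\mathcal G$, the factor $(d/\varepsilon)^4$ can be replaced by $d\log(d/\varepsilon)$.*

Let $\mathcal R(n,d,S)$ be the minimax mean absolute error of $(1,S)$-estimators over the class considered. Let $n^*(\varepsilon,d,S)$ be the least $n\ge2$ for which it is at most $\varepsilon$.

**Corollary 1.** *(i) On $\mathcal G$, if $n\ge d^2$ and $K\log n\le S\le d$, then*
$$c\,n^{-KS/d}\le\mathcal R(n,d,S)\le K\,n^{-cS/d}.$$
*(ii) On either class, if $\varepsilon\le c$ and $Kw\{d\log(1/\varepsilon)\}^{1/2}\le S\le d$, then*
$$c\,\frac dS\log\frac1\varepsilon\ \le\ \log n^*(\varepsilon,d,S)\ \le\ Kw\,\frac dS\log\frac1\varepsilon+K\log d .$$

Take a small fixed $\varepsilon$ and $S=\lceil d^\alpha\rceil$ with $1/2<\alpha<1$. Then $\log n^*$ has exact order $d^{1-\alpha}$ on $\mathcal G$, and is within a factor $O(\log d)$ of that order on $\mathcal M$. In this sense, one unknown bit per margin is nearly as costly as nonparametric margins.

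## 4. Two further lower bounds

The size of the class of copulas is not the source of the difficulty. Two known copulas suffice if the means are unrestricted. Write $\mathbf P_{C,\theta}$ for the law of a sample with copula $C$ and margins $N(\theta_j,1)$.

**Theorem 3.** *Let $n\ge2$, $k\ge1$ and $\log_2n\le S\le d/(K25^k)$. There are copulas $C_0$ and $C_1$, depending only on $(n,d,k,S)$ and having smooth positive densities on $(0,1)^d$, such that*
$$C_0(\mathbf u)-C_1(\mathbf u)\ge c\,n^{-K25^kS/d},$$
*while every $(k,S)$-estimator with values in $\{0,1\}$ satisfies*
$$\sup_{\theta\in\mathbb R^d}\mathbf P_{C_0,\theta}(T_n=1)+\sup_{\theta\in\mathbb R^d}\mathbf P_{C_1,\theta}(T_n=0)\ge0.99 .$$

If moreover $25^kS\log n\le d$, the two copulas differ at $\mathbf u$ by a universal constant. With $\theta$ known, a bounded number of observations and of bits would then tell them apart.

Camirand Lemyre and Decrouez (2021, Section 5) also raise the recursive estimation of copula functionals. Consider $\mathcal T(C)=\int C\,dC=\mathbf P(\mathbf X_1\le\mathbf X_2)$. The multivariate Kendall's tau equals $\{2^d\mathcal T(C)-1\}/(2^{d-1}-1)$. Comparing consecutive observations estimates it at rate $n^{-1/2}$ with $d$ registers and a counter. Here the lower bound holds even with known margins.

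**Theorem 4.** *Theorem 1 remains true with $\mathcal T(C)$ in place of $C(\mathbf u)$, and with the supremum restricted to the laws in $\mathcal G$ whose margins are all $N(0,1)$.*

## 5. Discussion

For $d$ much larger than $\log n$, the linear size of the state of the recursive copula estimator cannot be reduced by more than the word length and a constant factor while keeping a fixed polynomial worst-case rate. Our lower bounds are not informative when $d$ is fixed and $n\to\infty$.

Three questions remain. The constants in our exponents are far apart, and we have not tried to optimize them. On $\mathcal M$, the bounds differ by the word length $w$, so the precision to which each quantile must be stored is not determined. Finally, the factor $25^k$ arises from an induction on the passes, and we do not claim that it is sharp.

## Appendix A. Proof of Theorem 1

We compare two families of laws by exchanging one observation at a time. That observation interacts with the rest of the stream only through $2k$ states, which leads to a two-party communication problem. *Step I* shows that the outcome of such a communication depends very smoothly on a dependence parameter $t$. *Step II* finds two mixing laws for $t$ that such smooth functions cannot separate. *Step III* builds the distributions, and *Step IV* concludes.

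The measure $\mu_0$ below, as a mixture of product laws, comes from lower bounds for set disjointness (Razborov, 1992; Bar-Yossef et al., 2004). Braverman and Moitra (2013) bound the advantage in that problem by a multiple of the communication divided by $d$. We must sum over as many as $2^S$ observations, so we need control of higher order. Applying hypercontractivity to messages is an idea found in Gavinsky et al. (2008). The moment matching in Step II follows Lepski et al. (1999).

***Step I.*** On $\{0,1\}$, let $\nu_\pm=(\delta_1\pm\delta_0)/2$. For $z\in\mathbb C$, define on $\{0,1\}^2$
$$\mu_z=\tfrac12\,\nu_+\otimes\delta_0+\tfrac12\,\delta_0\otimes\nu_++z\,\nu_-\otimes\nu_- .$$
For $t\in[0,1]$, $\mu_t$ is a probability law. Both of its margins are Bernoulli$(1/4)$, and $\mu_t(1,1)=t/4$.

A *protocol* is a sequence $\Pi_0,\dots,\Pi_{2k+1}$ of partitions of $\{0,1\}^d\times\{0,1\}^d$ into rectangles $A\times B$. The partition $\Pi_0$ is trivial. To obtain $\Pi_i$, each member of $\Pi_{i-1}$ is cut into at most $2^S$ pieces, by splitting $A$ if $i$ is odd and $B$ if $i$ is even. This describes two parties, holding $a$ and $b$ in $\{0,1\}^d$, who alternately send $S$ bits.

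For a union $\mathcal A$ of members of $\Pi_{2k+1}$, we call $\Psi(z)=\mu_z^{\otimes d}(\mathcal A)$ an *acceptance polynomial*. Put $\Gamma=6\cdot5^{2k+1}$. We prove that, in every dimension,
$$|\Psi(z)|\le e^{\Gamma S|z|}\qquad\text{for }|z|\le1/\Gamma.\tag{A.1}$$

For $A\subset\{0,1\}^d$ and disjoint $I,D\subset\{1,\dots,d\}$, let $A[I,D]$ be the mass of $A$ under the product measure with factors $\nu_+$ on $I$, $\nu_-$ on $D$ and $\delta_0$ elsewhere. Write $A[I]=A[I,\emptyset]$, so that $|A[I,D]|\le A[I\cup D]\le1$. For $0\le\rho\le1/3$, put
$$V_1(A\times B,\rho)=2^{-d}\sum_{I,J,D}\rho^{|D|}\big(A[I\cup D]\,B[J\cup D]\big)^{1-3\rho}\Big(\frac{A[I,D]}{A[I\cup D]}\Big)^2 .$$
The sum is over all triples of disjoint sets with union $\{1,\dots,d\}$. Here and below, a term is omitted if one of its factors of the form $A[\cdot]$ or $B[\cdot]$ is zero. Define $V_2$ in the same way, with $B[J,D]/B[J\cup D]$ as the last ratio. Both quantities are nondecreasing in $\rho$.

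Expanding the product measure gives
$$\mu_z^{\otimes d}(A\times B)=2^{-d}\sum_{I,J,D}(2z)^{|D|}A[I,D]\,B[J,D].$$
Applying $|xy|\le(x^2+y^2)/2$ to the two ratios, we get
$$|\mu_z^{\otimes d}(A\times B)|\le\tfrac12\{V_1(A\times B,2|z|)+V_2(A\times B,2|z|)\}.\tag{A.2}$$

The main point is that each of $V_1,V_2$ controls the other. For every rectangle and $\rho\le1/15$,
$$V_1(A\times B,\rho)\le V_2(A\times B,5\rho),\qquad V_2(A\times B,\rho)\le V_1(A\times B,5\rho).\tag{A.3}$$
By symmetry it suffices to prove the first inequality.

Since $\nu_+=\delta_0+\nu_-$, we have $B[J\cup D]=\sum_{D_1\subset D}B[J,D_1]$. Since $\delta_0\le2\nu_+$, we have $B[J\cup D_1]\le2^{|D\setminus D_1|}B[J\cup D]$. As $\sum_{D_1\subset D}4^{|D\setminus D_1|}=5^{|D|}$, it follows that
$$\sum_{D_1\subset D}B[J\cup D_1]^{1+3\rho}\le5^{|D|}B[J\cup D]^{1+3\rho}.$$
The Cauchy–Schwarz inequality now gives
$$B[J\cup D]^{1-3\rho}\le5^{|D|}\sum_{D_1\subset D}B[J\cup D_1]^{-1-3\rho}\,B[J,D_1]^2.\tag{A.4}$$

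We also use the hypercontractive inequality of Bonami (1970). It states that a real function $f$ on a discrete cube with the uniform law, with Walsh coefficients $\hat f(D)$, satisfies $\sum_D\sigma^{|D|}\hat f(D)^2\le\|f\|_{1+\sigma}^2$ for $0\le\sigma\le1$. Fix $J$ and $D_1\subset J^c$. On the cube of vectors vanishing on $J$, take $f(a)=\mathbf 1_A(a)\prod_{j\in D_1}(2a_j-1)$ and $\sigma=5\rho$. Keeping only the coefficients indexed by sets disjoint from $D_1$, we obtain
$$\sum_{D:\,D_1\subset D\subset J^c}(5\rho)^{|D\setminus D_1|}A[J^c\setminus D,D]^2\le A[J^c]^{2/(1+5\rho)}\le A[J^c]^{2-10\rho}.\tag{A.5}$$

Insert (A.4) into $V_1$, note that $I\cup D=J^c$, and sum over $D$ using (A.5). This yields
$$V_1(A\times B,\rho)\le2^{-d}\sum_J\sum_{D_1\subset J^c}(5\rho)^{|D_1|}A[J^c]^{1-13\rho}B[J\cup D_1]^{1-3\rho}\Big(\frac{B[J,D_1]}{B[J\cup D_1]}\Big)^2 .$$
Both $1-13\rho$ and $1-3\rho$ are at least $1-15\rho$, so the right side is at most $V_2(A\times B,5\rho)$. This proves (A.3).

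Let $W_i(\rho)=\max_{s=1,2}\sum_{R\in\Pi_i}V_s(R,\rho)$. For the whole space only the terms with $D=\emptyset$ contribute, so $W_0=1$. Suppose that $A$ is split into at most $2^S$ sets $A_l$, and let $\rho\le1/15$. By concavity,
$$\sum_lA_l[I\cup D]^{1-15\rho}\le2^{15\rho S}A[I\cup D]^{1-15\rho}.$$
The quantity $V_2(A\times B,5\rho)$ depends on $A$ only through these powers. Using (A.3) for $s=1$ and monotonicity for $s=2$, we find
$$\sum_lV_s(A_l\times B,\rho)\le\sum_lV_2(A_l\times B,5\rho)\le2^{15\rho S}\,V_2(A\times B,5\rho).$$
The case where $B$ is split is symmetric. Hence $W_i(\rho)\le2^{15\rho S}W_{i-1}(5\rho)$. Iterating, for $\rho\le2/\Gamma$,
$$W_{2k+1}(\rho)\le2^{15\rho S(5^{2k+1}-1)/4}\le e^{\Gamma S\rho/2}.$$
Together with (A.2), this proves (A.1).

Now let $t\in[0,1/2]$, and write $\mu_{t+z}=t\mu_1+(1-t)\mu_{z/(1-t)}$. Fixing the coordinates drawn from $\mu_1$, and their values, leaves a protocol on the other coordinates. So $\Psi(t+z)$ is an average of acceptance polynomials evaluated at $z/(1-t)$. By (A.1), $|\Psi(t+z)|\le e^{2\Gamma S|z|}$ for $|z|\le1/(2\Gamma)$. Cauchy's estimate on the circle of radius $r/(2\Gamma S)$ gives, for integers $1\le r\le S$,
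$$|\Psi^{(r)}(t)|/r!\le(2e\Gamma S/r)^r,\qquad0\le t\le1/2.\tag{A.6}$$

***Step II.*** Put
$$r=\lceil\log_2n\rceil,\qquad\tau=\frac r{10^5\,\Gamma S},\qquad\Lambda=144\cdot10^5\,\Gamma,\qquad L=2+\frac{144r^2}{d\tau}=2+\frac{\Lambda rS}d .$$
Then $r\le S$ and $r\le3\log n$, so that $e^{-L}\ge e^{-2}n^{-3\Lambda S/d}$. Until the last paragraph of Step IV, we assume $d\ge\Lambda S$. This gives $d\tau\ge144r$ and $L\le3r$.

Let $\psi(t)=(1-t/4)^d$. We claim that no polynomial $P$ of degree at most $r$ is within $e^{-L}$ of $\psi$ on $[0,\tau]$. Such a polynomial would satisfy $P(0)\ge1-e^{-L}$, and $|P|\le2e^{-L}$ on $[4L/d,\tau]$. Put $x=\{4L/(d\tau)\}^{1/2}\le1/2$. Outside $[-1,1]$, a polynomial of degree at most $r$ that is bounded by one on $[-1,1]$ is dominated in modulus by the $r$th Chebyshev polynomial. After rescaling, this gives
$$1-e^{-L}\le2e^{-L}\Big(\frac{1+x}{1-x}\Big)^r\le2e^{-L+3rx}\le2e^{-L/2},$$
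where the last step uses $r^2/(d\tau)\le L/144$. This is false for $L\ge2$, and the claim follows.

By the Hahn–Banach and Riesz theorems, some signed measure on $[0,\tau]$ of total variation one annihilates the polynomials of degree at most $r$ and gives $\psi$ an integral of at least $e^{-L}$. Twice its positive and negative parts are probability laws $\pi_0$ and $\pi_1$. They have the same first $r$ moments, and
$$\int\psi\,d(\pi_0-\pi_1)\ge2e^{-L}.\tag{A.7}$$

By (A.6), an acceptance polynomial is within $(2e\Gamma S\tau/r)^r\le(6\cdot10^{-5})^r$ of its Taylor polynomial of degree $r-1$ on $[0,\tau]$. Since $2n\le4^r$ and $L\le3r$,
$$n\Big|\int\Psi\,d(\pi_0-\pi_1)\Big|\le(2.4\cdot10^{-4})^r\le e^{-L}/200.\tag{A.8}$$
The same bound holds for averages of acceptance polynomials.

***Step III.*** Let $\xi_1,\dots,\xi_d$ be i.i.d., with an infinitely differentiable density that is bounded by $3$ and supported inside $(0,1/2)$. Independently, draw $(a,b)$ from $\mu_t^{\otimes d}$, and set
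$$\theta_j=1-a_j,\qquad X_j=b_j-1+\xi_j.\tag{A.9}$$
Then $X_j>\theta_j$ exactly when $a_j=b_j=1$. Let $H_a^t$ be the conditional law of $\mathbf X$ given $a$. The law of $a$ does not depend on $t$, and we write $\mathbf E_a$ for expectation under it. Thus $\mathbf E_aH_a^t(\mathbf X\le\theta)=\psi(t)$.

For $h=0,1$, let $H_{h,a}=\int H_a^t\,d\pi_h(t)$. The univariate margins of $H_a^t$ are affine in $t$. So $H_{0,a}$ and $H_{1,a}$ have the same marginal densities $f_{j,a}$, which are bounded by $3$ and vanish outside $[-1,1/2]$.

Let $\varphi$ be the standard normal density and $\beta=1/60$, so that $3\beta<\varphi(2)$. Let $G_a$ be the product law with the positive marginal densities $\{\varphi(x-\theta_j)-\beta f_{j,a}(x)\}/(1-\beta)$, and define
$$P_{h,a}=\beta H_{h,a}+(1-\beta)G_a .$$
This law has margins $N(\theta_j,1)$ and a positive density. It is a finite mixture of products of smooth laws, so it belongs to $\mathcal G$. Its copula satisfies $C_{h,a}(\mathbf u)=P_{h,a}(\mathbf X\le\theta)$. By (A.7),
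$$\mathbf E_a\{C_{0,a}(\mathbf u)-C_{1,a}(\mathbf u)\}\ge2\beta e^{-L}.\tag{A.10}$$

***Step IV.*** Fix $i\le n$ and consider the following experiment. Draw $(a,b)$ from $\mu_t^{\otimes d}$ and define $\mathbf X_i$ by (A.9). Given $a$, draw independently the observations before time $i$ from $P_{0,a}$ and those after time $i$ from $P_{1,a}$. Let $\Psi_i(t)$ be the mean of $T_n$ in this experiment, and let $\mathbf E_{h,a}$ denote expectation for an i.i.d. sample from $P_{h,a}$. Since $P_{0,a}-P_{1,a}=\beta\int H_a^t\,d(\pi_0-\pi_1)(t)$, telescoping gives
$$\mathbf E_a(\mathbf E_{0,a}T_n-\mathbf E_{1,a}T_n)=\beta\sum_{i=1}^n\int\Psi_i\,d(\pi_0-\pi_1).$$

Each $\Psi_i$ is an average of acceptance polynomials. To see this, draw in advance the seed $\Omega$, the noise $\xi$, a uniform variable $U$ on $[0,1]$, and a copy of $(\mathbf X_l)_{l\ne i}$ for every possible value of $a$. These variables are independent of $(a,b)$ and their law does not involve $t$. Given them, $\mathbf X_i$ is a function of $b$, and all other observations are functions of $a$.

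In each pass, the holder of $a$ sends the state just before $\mathbf X_i$ is read, and the holder of $b$ returns the updated state. At the end, the holder of $a$ sends $\mathbf 1(U\le T_n)$. This is a protocol with $2k+1$ messages, and its last message has mean $\Psi_i(t)$. By (A.8),
$$|\mathbf E_a(\mathbf E_{0,a}T_n-\mathbf E_{1,a}T_n)|\le\beta e^{-L}/200.\tag{A.11}$$
Comparing with (A.10), some pair $(h,a)$ satisfies $|\mathbf E_{h,a}T_n-C_{h,a}(\mathbf u)|\ge\beta e^{-L}/2$. Since $\Lambda$ is a universal multiple of $25^k$, the theorem holds when $d\ge\Lambda S$.

If $d<\Lambda S$, then $n^{-3\Lambda S/d}\le1/n$, so a bound of order $1/n$ suffices. Let $P$ be the standard normal law on $\mathbb R^d$, for which $C(\mathbf u)\le1/4$. Let $P'$ be a nonsingular normal law with standard margins and correlations so close to one that $C(\mathbf u)\ge0.35$. The mixtures $(1-s)P+sP'$, for $s=0,1/(2n),2/(2n),\dots,1$, belong to $\mathcal G$. For two consecutive ones, the values of $C(\mathbf u)$ differ by at least $1/(20n)$. Their $n$-fold products are at total variation distance at most $1/2$. Le Cam's two-point inequality gives a risk of at least $1/(80n)$. $\square$

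## Appendix B. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Put $\eta=\varepsilon/5$ and $\zeta=\eta/(3d)$.

***Step I: the weights.*** Let $\lambda=2\log(1/\eta)$. Since $1/p-1\ge1$,
$$|g(v)|\le\mathbf E(1/p-1)^N=\eta^{-(2/p-4)}=:\bar g .$$
Let $Y$ be binomial with parameters $v$ and $p$. If $v=0$, then $g(Y)=1$. If $v\ge1$, then
$$\mathbf Eg(Y)=(1-p)^v\,\mathbf E\sum_{l\le N}(-1)^l\binom vl=(1-p)^v\,\mathbf E\Big\{(-1)^N\binom{v-1}N\Big\}=(1-p)^ve^{-\lambda}\mathcal L_{v-1}(\lambda),$$
where $\mathcal L_{v-1}$ is the Laguerre polynomial. For $\lambda\ge0$ we have $|\mathcal L_{v-1}(\lambda)|\le e^{\lambda/2}$ (Szegő, 1975, Section 7.21). Hence
$$|\mathbf Eg(Y)-\mathbf 1(v=0)|\le\eta.\tag{B.1}$$

***Step II: the thresholds.*** We construct $w$-bit estimates satisfying
$$\mathbf E|F_j(\hat q_j)-1/2|\le\eta/d.\tag{B.2}$$
On $\mathcal G$, use $m=\lceil14\log(1/\zeta)\rceil$ observations. Set $\hat q_j=1$ if more than half of their $j$th coordinates exceed $1/2$, and $\hat q_j=0$ otherwise. Since $|F_j(1/2)-1/2|>0.19$, Hoeffding's inequality gives $\mathbf P(\hat q_j\ne\theta_j)\le\zeta$.

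On $\mathcal M$, bisect $[0,1]$ a total of $w$ times. At each step, estimate $F_j$ at the midpoint from $m=\lceil\zeta^{-2}\log(2w/\zeta)\rceil$ new observations. Keep the right half if the estimate is below $1/2$, and the left half otherwise. With probability at least $1-\zeta$, all these estimates are accurate to within $\zeta$. The last interval $[y,y']$ then satisfies $F_j(y)\le1/2+\zeta$, $F_j(y')\ge1/2-\zeta$ and $y'-y\le\zeta$. Thus $|F_j(y)-1/2|\le2\zeta$, and $\hat q_j=y$ satisfies (B.2).

***Step III: risk and memory.*** For the analysis, define $\hat q_j$ from its sub-block for every $j$, whether or not $j\in\mathcal J$. Then $\hat q$, $\mathbf X$ and $\mathcal J$ are independent. By (B.1), (B.2) and the Lipschitz property of copulas, the mean of (2.2) is within $2\eta$ of $C(\mathbf u)$.

Let $\ell=\lceil2pd+\log_2(\bar g/\eta)\rceil$. If $|\mathcal J|>\ell$, skip the block and give it score zero. This event has probability at most $(1+p)^d2^{-\ell}\le\eta/\bar g$, so the mean changes by at most $\eta$. Round each score towards zero to a multiple of $\eta$, at a further cost of $\eta$. The average over $n_0=\lceil\bar g^2/\eta^2\rceil$ blocks has standard deviation at most $\eta$. Its projection on $[0,1]$ therefore has mean absolute error at most $5\eta=\varepsilon$.

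The number of observations is $n_0(dwm+1)$, with $n_0=\lceil\eta^{-(4/p-6)}\rceil$. The state consists of at most $\ell$ thresholds of $w$ bits, a counter bounded by $m$, and an integer of modulus at most $n_0\bar g/\eta$. The stated bounds follow. $\square$

**Proof of Corollary 1.** The lower bound in (i) is Theorem 1. For the upper bound, take $p=S/(4d)$ and $\varepsilon=5n^{-p/20}$. The claim is trivial if $\varepsilon\ge1$ or if $n$ is below a universal constant. Otherwise, Theorem 2 uses $O(n^{7/10}\log n)\le n$ observations and $S/2+O(\log n)\le S$ bits.

For the upper bound in (ii), take $p=S/(4wd)$. The memory used is $S/2+O\{w^2d\log(5/\varepsilon)/S+\log d\}$, which is at most $S$ in the stated range.

For the lower bound, apply Theorem 1 with $n=n^*$ and $\max(S,\lceil\log_2n^*\rceil)$ bits. For $\varepsilon$ below a universal constant, this gives $\max(S,\log n^*)\log n^*\ge c\,d\log(1/\varepsilon)$. Since $S^2\ge d\log(1/\varepsilon)$, the claim follows. $\square$

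## Appendix C. Proofs of Theorems 3 and 4

We keep the notation of Appendix A.

**Proof of Theorem 3.** Choose $K$ so that $K25^k=3\Lambda$. Then $d\ge\Lambda S$. Draw $t$ from $\pi_h$ and $(a,b)$ from $\mu_t^{\otimes d}$, and let $H_h$ be the law of the vector with coordinates
$$Z_j=a_j+b_j-2+\xi_j .$$
The laws $H_0$ and $H_1$ have the same marginal densities, which are bounded by $3$ and vanish outside $[-2,2]$. As in Step III of Appendix A, there is one product law $G$, with smooth positive density, such that both laws $P_h=\beta H_h+(1-\beta)G$ have standard normal margins. Let $C_h$ be the copula of $P_h$. Since $Z_j>0$ exactly when $a_j=b_j=1$, (A.7) gives $C_0(\mathbf u)-C_1(\mathbf u)\ge2\beta e^{-L}$.

Let $\theta$ be uniform on $\{1,\dots,R\}^d$, add it to every observation, and telescope as in Step IV. In the $i$th experiment, $\theta$ is independent of $(a,b)$. The $j$th coordinate of $\mathbf X_i$ is $\theta_j'+b_j-2+\xi_j$, where $\theta'=\theta+a$.

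The law of $(\theta',a,b)$ is within $d/R$, in total variation, of the law under which $\theta'$ is uniform on $\{1,\dots,R\}^d$ and independent of $(a,b)$. Under the latter law, include $\theta'$ among the variables drawn in advance. The holder of $b$ can then produce $\mathbf X_i$. The holder of $a$ knows $\theta=\theta'-a$ and can produce the other observations. By (A.8),
$$\big|\mathbf E_\theta\{\mathbf P_{C_0,\theta}(T_n=1)-\mathbf P_{C_1,\theta}(T_n=1)\}\big|\le\beta e^{-L}/200+2nd/R .$$
This is below $0.01$ for large $R$, which proves the theorem. $\square$

**Proof of Theorem 4.** If $d<\Lambda S$, the last paragraph of Appendix A applies unchanged, because $\mathcal T(C)=C(\mathbf u)$ at the two normal laws used there. Assume $d\ge\Lambda S$.

Keep $H_{h,a}$, and let $Q_a$ be the law of the vector with coordinates $Y_j=1/2-a_j+\xi_j'$, where $\xi'$ is an independent copy of $\xi$. With $X_j$ as in (A.9), $X_j>Y_j$ exactly when $a_j=b_j=1$. The $j$th marginal densities of $H_{h,a}$ and $Q_a$ have disjoint supports in $[-1,1]$ and are bounded by $3$. So there is a product law $G'_a$, not depending on $h$, for which
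$$P'_{h,a}=\beta H_{h,a}+\beta Q_a+(1-2\beta)G'_a$$
belongs to $\mathcal G$ and has standard normal margins. Let $C'_{h,a}$ be its copula. Since $P'_{0,a}-P'_{1,a}=\beta(H_{0,a}-H_{1,a})$, Step IV gives (A.11) for these laws as well.

Expand $\mathcal T(C'_{h,a})=\mathbf P(\mathbf X_1\le\mathbf X_2)$ according to the components from which $\mathbf X_1$ and $\mathbf X_2$ are drawn. Pairs that do not involve $H_{h,a}$ do not depend on $h$. After averaging over $a$, the pair $(H_{h,a},Q_a)$ contributes $\beta^2\int\psi\,d\pi_h$.

The remaining pairs have total weight at most $2\beta$. In each of them, condition on $a$ and on the mixing parameters $t\le\tau$. The coordinates are then independent, and each $b_j$ vanishes with probability at least $1/2$. In every coordinate, the required inequality fails with probability at least $1/8$:

- For $(Q_a,H_{h,a})$, it fails whenever $b_j=0$.
- For $(H_{h,a},H_{h,a})$, it fails with probability $1/2$ when both bits are zero.
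- For the two pairs involving $G'_a$, each margin of $G'_a$ gives mass above $1/8$ to each of $(-\infty,-1)$ and $(1,\infty)$.

These pairs therefore contribute at most $2\beta(7/8)^d$. Using (A.7), $d\ge10^7r$ and $L\le3r$, we obtain
$$\mathbf E_a\{\mathcal T(C'_{0,a})-\mathcal T(C'_{1,a})\}\ge2\beta^2e^{-L}-2\beta(7/8)^d\ge\tfrac32\beta^2e^{-L}.$$
The right side of (A.11) is at most $\beta^2e^{-L}/2$. Hence the bias of $T_n$ has modulus at least $\beta^2e^{-L}/2$ under one of the laws $P'_{h,a}$. $\square$
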